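# Limits to the Identification of Lifetime Income Mobility from Short Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Puerta-Cuartas (2026) identifies the intergenerational elasticity (IGE) from incomplete income histories when permanent income is an average of logs. I determine how far this extends to the log of average income, when each person is observed for at most $L$ consecutive years out of $T>L$. Under that paper's orthogonality assumptions, the worst-case width of the identified set stays bounded away from zero even if only one year is missing. Suppose instead that, given covariates, the two generations are independent and each income history has memory $h$, with $1\le h\le L$. With bounded second moments and parental variance bounded below, the worst-case width is then of exact order $2^{-L/h}$, whatever $T$ is. If log lifetime incomes also have bounded densities, the width for the rank–rank slope is of exact order $h/L$. When finite memory is relaxed to $\beta$-mixing, and income and its reciprocal have bounded means, I find the width for the IGE up to logarithmic factors and a factor $T/L$. For mixing coefficients $e^{-\lambda d}$ it is $\exp\{-2\sqrt{\lambda L\log 2}+O(\log T)\}$.

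## 1. Introduction

Economic status is accumulated over a working life, but panels usually follow a person for only part of it. A study of intergenerational mobility must therefore assemble lifetime quantities from different people seen at different ages. Whether this is possible depends on the income process and on how annual incomes are aggregated.

Puerta-Cuartas (2026) gives a positive answer for the average of log incomes. The IGE is then a ratio of sums of covariances. It is identified if incomes are missing at random, children's prediction errors are orthogonal to parental permanent income, and parental prediction errors more than $h$ years apart are uncorrelated on average.

Much of the literature instead takes the log of average or discounted income (Haider and Solon, 2006; Mazumder, 2016), or uses income ranks (Chetty et al., 2014). Puerta-Cuartas explains that the log of the average depends on the joint law of the whole history, which puts it beyond his argument. This leaves open how much can be learned about it.

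This paper answers that question with upper and lower bounds on the worst-case width of the identified set. Orthogonality alone is not enough, as the width does not shrink when windows lengthen. I therefore strengthen orthogonality to conditional independence, between generations and across gaps of $h$ years within each generation. The IGE is still not point identified when $L<T$. Under second-moment bounds, however, every additional $h$ years of observation halves the worst-case width, up to constants, and no faster rate is possible. The length of the working life plays no role.

The upper bound divides the career into about $L/h$ interleaved groups of ages. Deleting any one group leaves independent pieces, each short enough to be observed. Only the interaction of all the groups is unknown. Because incomes are positive, that interaction has an exponentially small effect on the Laplace transform of lifetime income. The lower bound hides a parity constraint among ages that no window covers.

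Two further results show what the exponential rate depends on. First, if memory decays geometrically instead of ending, then under moment bounds in levels the width is exponential only in $\sqrt L$, up to powers of $T$. I obtain the constant in that exponent. Second, under finite memory and bounded densities, the width for the rank–rank slope falls only like $h/L$. Rank measures have proved comparatively robust to the use of income snapshots in practice (Nybom and Stuhler, 2017). For worst-case identification in this model, the ordering is reversed.

Section 2 describes the data and the limits of orthogonality. Section 3 contains the main results, Section 4 gives a bound suited to moderate income dispersion, and Section 5 concludes. All proofs are in the appendices.

## 2. Orthogonality and the Definition of Permanent Income

Let $Y_{gt}$ be the log income of generation $g\in\{c,f\}$ (child, father) at age $t=1,\dots,T$. Let $X$ be a vector of observed family characteristics.

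**Definition (Log lifetime income).** Average income, log lifetime income and the IGE are
$$A_g=\frac1T\sum_{t=1}^Te^{Y_{gt}},\qquad F_g=\log A_g,\qquad \beta=\frac{\operatorname{Cov}(F_c,F_f)}{\operatorname{Var}(F_f)}.$$

The next two assumptions are maintained throughout, except that Corollary 1 relaxes the second.

**Assumption W (Observation Windows).** Each person is observed on an interval of at most $L$ ages, where $1\le L<T$. Given $X$, the two intervals of a family are jointly independent of its incomes. For each generation, every interval of $L$ ages, and the empty interval, has positive conditional probability.

**Assumption CI (Conditional Independence).** The histories $(Y_{ct})_t$ and $(Y_{ft})_t$ are independent given $X$.

Two laws $P,P'$ of incomes and covariates are *$L$-equivalent* if they have the same law of $X$ and, for each generation, the same conditional law of every $L$ consecutive incomes. Under W and CI, this says exactly that they generate the same data under a common sampling design. The *width* of a parameter $\vartheta$ over a class of laws is
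$$w(\vartheta)=\sup\{|\vartheta(P)-\vartheta(P')|:\ P,P'\text{ belong to the class and are }L\text{-equivalent}\}.$$
This is the largest diameter of an identified set. At any sample size, every estimator has worst-case expected absolute error at least $w(\vartheta)/2$.

**Assumption SM (Second Moments).** For fixed constants $0<v\le B$ and both generations,
$$\frac1T\sum_t\mathbb E[Y_{gt}^2]\le B,\qquad \mathbb E[F_g^2]\le B,\qquad \operatorname{Var}(F_f)\ge v.$$

Below, $C$ denotes a positive constant that depends at most on $B$ and $v$ and may change from line to line.

**Proposition 1.** *Let $2\le L<T$. Over the laws satisfying CI and SM in which each person's annual incomes are pairwise independent given $X$, we have $w(\beta)\ge C^{-1}$.*

For every $h<L$, these laws satisfy Assumptions 1-NP and 2-NP of Puerta-Cuartas (2026), with $X$ used at every age. Here the conditions on parental pairs are read for $|t-j|\le h$, where his proof uses them. His average-of-logs IGE is thus point identified, while the ambiguity about $\beta$ persists at $L=T-1$. No stronger restriction on pairs of ages of this kind can remove it, since the pairs are already independent.

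## 3. Identification with Short Memory

### 3.1 Finite Memory

The following condition is the independence counterpart of Assumption 1-NP.iii. I impose it on both generations.

**Assumption FM (Finite Memory).** For an integer $h$ with $1\le h\le L$, and for all $g$ and $a$, the vectors $(Y_{gt})_{t\le a}$ and $(Y_{gt})_{t>a+h}$ are independent given $X$.

Age profiles, heteroskedasticity and nonstationarity are unrestricted. I first bound expectations of products. The leading example is the Laplace transform $\mathbb E[e^{-sA_g}\mid X]$.

**Theorem 1 (Products).** *Let $P,P'$ be $L$-equivalent and satisfy FM. For measurable $\phi_1,\dots,\phi_T$ with values in $[0,1]$,*
$$\Big|\mathbb E\Big[\prod_t\phi_t(Y_{gt})\,\Big|\,X\Big]-\mathbb E'\Big[\prod_t\phi_t(Y_{gt})\,\Big|\,X\Big]\Big|\le 2^{-\lfloor L/h\rfloor}\quad\text{a.s.}$$
*For every $T>L$, the supremum of the left side over such pairs is at least $2^{-\lceil L/h\rceil}$, even among the products $e^{-sA_g}$ with $s>0$. In particular, the bound is exact when $h$ divides $L$.*

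The approximation behind the theorem is explicit. Cut the ages into consecutive blocks of length $h$, the last possibly shorter, and deal the blocks cyclically into $K=\lfloor L/h\rfloor+1$ groups. Let $f_r$ be the product of the factors in group $r$. Then
$$\mathbb E\Big[\prod_{r=1}^Kf_r-\prod_{r=1}^K\big(f_r-\tfrac12\big)\,\Big|\,X\Big]\tag{1}$$
is identified, and it lies within $2^{-K}$ of the target.

Theorem 1 is a form of approximate inclusion–exclusion. Linial and Nisan (1990) and Kahn, Linial and Samorodnitsky (1996) study arbitrary events, for which intersections of order about $\sqrt T$ are needed even for constant accuracy. Barvinok (2025) obtains relative error $\varepsilon$ from intersections of order $O(\log(T/\varepsilon))$, for events with bounded dependency and sufficiently small probabilities. Theorem 1 concerns additive error and dependence along a line. It needs no smallness condition, and its bound does not involve $T$. The cyclic deletion combines Bernstein's blocking method with the shifting idea of Hochbaum and Maass (1985). Parity distributions are the classical example of limited independence.

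**Theorem 2 (The Elasticity).** *Over the laws satisfying CI, FM and SM, and for all $1\le h\le L<T$,*
$$C^{-1}2^{-L/h}\le w(\beta)\le C\,2^{-L/h}.$$
*The lower bound holds even if the father's whole history is a known function of $X$.*

To guarantee width $\varepsilon$ with incomplete histories, windows of $h\{\log_2(1/\varepsilon)+O(1)\}$ years are therefore necessary and sufficient. The theorem does not follow from integrating Theorem 1, because the logarithm is unbounded and the required integral diverges. The proof chooses a remainder that also vanishes at both ends of the income scale.

Apart from Puerta-Cuartas (2026), the closest identification results are those of An, Wang and Xiao (2022) and Callaway et al. (2021). They recover nonlinear features of mobility from measurement error models for a latent permanent income. Here the target is realized lifetime income, and no measurement equation is imposed. The two approaches can be combined to allow unobserved permanent components that are correlated across generations.

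**Corollary 1 (Unobserved Permanent Components).** *Let $Y_{gt}=\alpha_g+Y^0_{gt}$, where $(X,Y_c^0,Y_f^0)$ satisfies CI, FM and SM, and $\mathbb E[\alpha_g^2]\le B$. Suppose that $L\ge h+2$ and that, given $X$:*

1. *$(\alpha_c,\alpha_f)$ has mean zero and is independent of $(Y_c^0,Y_f^0)$;*
2. *the characteristic functions of $\alpha_g$, $Y_{g1}^0$ and $Y^0_{g,h+2}$ have no zeros;*
3. *$Y_{c1}$ and $Y_{f1}$ are jointly observed with positive probability.*

*Then two such laws that generate the same data have IGEs within $C2^{-L/h}$ of each other.*

### 3.2 Gradually Decaying Memory

Autoregressive shocks violate FM at every lag. To allow for them, fix a nonincreasing function $b:\{0,1,\dots\}\to[0,1]$ with $b(0)=1$.

**Assumption MX ($\beta$-Mixing).** Given $X$, for all $g$, $a$ and $d\ge0$, the joint law of $(Y_{gt})_{t\le a}$ and $(Y_{gt})_{t>a+d}$ is within total variation distance $b(d)$ of the product of its marginals.

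**Assumption LM (Moments in Levels).** For fixed $v>0$ and $B\ge\cosh\sqrt v$, both generations satisfy $T^{-1}\sum_t\mathbb E[\cosh Y_{gt}]\le B$, and $\operatorname{Var}(F_f)\ge v$.

Assumption LM bounds the means of income and of its reciprocal. Define
$$\Omega=\max_{1\le k\le L}2^{-k}\,b(\lceil L/k\rceil-1),\qquad \ell=\log_2(1/\Omega)\in[1,L].$$

**Theorem 3 (Arbitrary Decay).** *Over the laws satisfying CI, MX and LM, and for every $b$ and all $1\le L<T$,*
$$C^{-1}\,\Omega\,\ell^{-3}\le w(\beta)\le C\,\frac TL\,\Omega\,\ell^{4}.$$
*In particular, if $b(d)=e^{-\lambda d}$ with $\lambda>0$ fixed, then*
$$\log w(\beta)=-2\sqrt{\lambda L\log2}+O(\log T).$$

The formula for $\Omega$ describes the least favorable process. Hidden dependence must link two ages at least $L$ years apart. A chain of $k$ links loses a factor $2^{-k}$, while mixing limits its strength to about $b(L/k)$. Under geometric decay, the best chain has of order $\sqrt L$ links.

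Blocking at a single length $d$ would give the *sum* of the errors $2^{-L/d}$ and $b(d)$, and hence only half of the correct exponent. The proof obtains their *product* by refining the blocks one boundary at a time.

For the average of logs, the only unobserved moments are covariances at lags of at least $L$. Under geometric mixing and LM, their average is exponentially small in $L$ by Davydov's (1968) covariance inequality. The two definitions of permanent income thus place different demands on panel length.

### 3.3 Rank-Based Mobility

Let $H_g$ be the distribution function of $F_g$. When both distributions are continuous, the rank–rank slope is
$$\rho=12\,\mathbb E[H_c(F_c)H_f(F_f)]-3.$$

**Theorem 4 (The Rank–Rank Slope).** *Fix $B\ge12$ and $v=1/(12B^2)$. Consider the laws satisfying CI, FM and SM for which $F_c$ and $F_f$ have marginal densities bounded by $B$. Over this class, and for all $1\le h\le L<T$,*
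$$C^{-1}\,\frac hL\le w(\rho)\le C\,\frac hL.$$

The variance bound here follows from the density bound. On the same class, Theorem 2 gives $w(\beta)\le C2^{-L/h}$.

The reason for the difference is that windows determine, with exponential accuracy, the law of $F_g$ plus independent Gumbel noise. Removing this noise from a mean or a variance costs nothing. Ranks depend on the distribution itself, and recovering it is a supersmooth deconvolution problem, with the logarithmic loss familiar from Fan (1991). The lower bound shows that the full window distributions cannot avoid this loss.

## 4. Magnitudes at Moderate Dispersion

The least favorable laws for the IGE contain very large income spikes. For milder processes there is a bound that can be evaluated from the data.

Fix a generation and drop its subscript. Use the $K$ groups in (1), and write $A=\sum_rA_r$, where $A_r$ is the contribution of group $r$. Choose positive predictions $\bar A_r(X)$ and put $z_r=\log(A_r/\bar A_r)$ and $\bar F=\log\sum_r\bar A_r$.

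**Proposition 2.** *Under FM and SM, the moments $\mathbb E[F\mid X]$ and $\mathbb E[(F-\bar F)^2\mid X]$ differ from identified quantities by at most*
$$\frac{(K-1)!}{K^K}\,\mathbb E\Big[\prod_r|z_r|\,\Big|\,X\Big]\quad\text{and}\quad\frac{2(K-1)!}{K^K}\,\mathbb E\Big[\Big(\sum_{j=1}^{K-1}\frac1j+\max_r|z_r|\Big)\prod_r|z_r|\,\Big|\,X\Big],$$
*respectively.*

The law of each $z_r$ is identified, so Hölder's inequality turns these expressions into observable bounds. The application in Puerta-Cuartas (2026) has $T=31$ and $h=10$. Windows of $L=20$ years would give $K=3$. If each $z_r$ is normal with mean zero and standard deviation $0.3$, the two bounds are at most $0.0032$ and $0.015$. These figures are illustrative and are not estimates.

## 5. Conclusions

Exact identification of the average-of-logs IGE does not extend to the log of average income, even under finite memory. Approximate identification does. Under the stated independence, moment and density conditions, the best possible worst-case rates are $2^{-L/h}$ for the elasticity and $h/L$ for the rank–rank slope.

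These are population results, and their independence assumptions are stronger than those of Puerta-Cuartas (2026). Proposition 1 shows that some strengthening is necessary. The least favorable laws are nonstationary, so further structure may give faster rates. I have not addressed locally robust estimation of (1), or whether the factor $T/L$ in Theorem 3 is needed.

## Appendix A: Auxiliary Results

Fix $L$-equivalent laws $P,P'$. When only one generation is involved, I drop its subscript. The symbols $E,E'$ denote expectations conditional on $X$, while $\mathbb E$ is unconditional. Write
$$\delta(s)=(E-E')e^{-sA}.$$
Note that FM implies MX with $b(d)=\mathbf 1\{d<h\}$.

### A.1 Deleting Ages

The first lemma is the standard blocking argument; see Yu (1994).

**Lemma 1.** *Suppose both laws satisfy MX. Let a bounded function $\phi$ depend only on incomes in at most $N+1$ intervals of ages. If each interval has length at most $L$, and successive intervals have at least $d$ ages between them, then*
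$$|(E-E')\phi|\le4Nb(d)\sup|\phi|.$$

*Proof.* Detach the intervals one at a time, starting from the last. Each step changes the joint law by at most $b(d)$ in total variation. Each law is therefore within $Nb(d)$ of the product of its interval marginals. By $L$-equivalence, the two products coincide. Hence the laws are within $2Nb(d)$ of each other. ∎

### A.2 From the Laplace Transform to the Elasticity

Put
$$S_0=\int_0^\infty|\delta(s)|\frac{ds}s,\qquad S_1=\int_0^\infty(1+|\log s|)\,|\delta(s)|\frac{ds}s.$$

**Lemma 2.** *Suppose both laws satisfy CI, $\mathbb E[F_g^2]\le2B$ and $\operatorname{Var}(F_f)\ge v$. Then their values of $\operatorname{Cov}(F_c,F_f)$, of $\operatorname{Var}(F_f)$ and of $\beta$ each differ by at most*
$$C\big(\|S_{0c}\|_2+\|S_{0f}\|_2+\mathbb E S_{1f}\big).$$

*Proof.* Let $G$ be an independent standard Gumbel variable. Its mean is Euler's constant $\gamma<1$. The conditional distribution function of $F+G$ at $x$ is $E\exp(-e^{-x}A)$, so the two distribution functions differ by $\delta(e^{-x})$. Integration by parts, applied to the mean of $F+G$ and the second moment of $F+G-\gamma$, gives
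$$(E-E')F=-\int_0^\infty\delta(s)\frac{ds}s,\qquad (E-E')F^2=2\int_0^\infty(\log s+\gamma)\,\delta(s)\frac{ds}s.\tag{A1}$$
Thus the conditional means $\mu_g=EF_g$ differ by at most $S_{0g}$, and the conditional second moments by at most $2S_{1g}$. Under CI,
$$\operatorname{Cov}(F_c,F_f)=\operatorname{Cov}(\mu_c,\mu_f),\qquad \operatorname{Var}(F_f)=\mathbb E[F_f^2]-(\mathbb E\mu_f)^2.$$
Since $\|\mu_g\|_2\le\sqrt{2B}$, Cauchy–Schwarz bounds the changes in both quantities. The bound for their ratio follows because the denominator is at least $v$. ∎

### A.3 The Parity Construction

Fix $1\le k\le L$, $\theta\in[0,1]$ and $M>0$, and let $K=k+1$. Choose *special ages* $1=t_1<\dots<t_K=L+1$ whose successive differences are at most $\lceil L/k\rceil$. Set $e^{Y_{t_r}}=1+TM\xi_r$, and set $Y_t=0$ at all other ages. The bits $\xi\in\{0,1\}^K$ follow one of the two laws
$$Q^\pm(\xi)=2^{-K}\big(1\pm\theta(-1)^{\xi_1+\dots+\xi_K}\big).$$

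**Lemma 3.**

1. *Any $K-1$ of the bits are independent and fair, and $Q^+$ and $Q^-$ agree on every window of length $L$.*
2. *The distance in Assumption MX is at most $\theta$. It is zero when $d\ge\lceil L/k\rceil$.*
3. *$(E^+-E^-)e^{-sA}=\theta\,2^{-k}e^{-s}(1-e^{-sM})^K$.*
4. *If $M=K^2$, then $(E^--E^+)F\ge\theta\,2^{-k}(\log K)/(2e)$, and every realization satisfies*
$$0\le F\le4\log K,\qquad \frac1T\sum_tY_t^2\le36\log^2K,\qquad\frac1T\sum_t\cosh Y_t\le1+K^3.$$

*Proof.* (1) Summing over any one bit removes the parity term. No window contains both ages $1$ and $L+1$.

(2) If the gap contains a special age, the two sides are independent by part 1. If all special ages lie on one side, the other side is constant. In the remaining case the gap lies between successive special ages, so $d<\lceil L/k\rceil$. The product of the two marginals is then uniform, and its distance from $Q^\pm$ is $\theta/2$.

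(3) Since $A=1+M\sum_r\xi_r$, the signed sum over $\xi$ factorizes.

(4) For $s\in[1/K,1]$ we have $e^{-s}\ge1/e$ and $(1-e^{-sK^2})^K\ge1-Ke^{-K}\ge1/2$. The first claim follows from part 3 and (A1). Next, $1\le A\le1+K^3\le K^4$, and $\cosh Y_t\le e^{Y_t}$ because $Y_t\ge0$. Finally, put $x=T/K\ge1$. Then $1+TK^2\le xK^4$, so
$$\frac1T\sum_tY_t^2\le\frac{(\log x+4\log K)^2}{x}\le(2/e+4\log K)^2\le36\log^2K.\qquad∎$$

## Appendix B: Proofs of the Main Results

### B.1 Proof of Theorem 1

Use the $K=\lfloor L/h\rfloor+1$ groups in (1). Deleting one group leaves intervals of length at most $(K-1)h\le L$, separated by $h$ ages. By Lemma 1, the joint conditional law of any $K-1$ groups is the same under $P$ and $P'$.

Expanding $\prod_rf_r-\prod_r(f_r-\frac12)$ cancels the only monomial that contains every $f_r$. Hence (1) is the same under both laws, and
$$\Big|(E-E')\prod_rf_r\Big|=\Big|(E-E')\prod_r\big(f_r-\tfrac12\big)\Big|\le2^{1-K}.$$

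For the lower bound, apply Lemma 3 with $k=\lceil L/h\rceil$ and $\theta=1$. Since $\lceil L/k\rceil\le h$, both laws satisfy FM. Taking $s=M^{-1/2}$ and letting $M\to\infty$ in part 3 gives $2^{-k}$. ∎

### B.2 Proofs of Theorem 2 and Proposition 1

**Upper bound.** Let $k=\lfloor L/h\rfloor$. Since $|\beta|\le\sqrt{B/v}$, we may assume $k\ge2$. Deal the blocks of length $h$ cyclically into $k$ groups. As in B.1, the joint law of any $k-1$ groups is identified.

Let group $r$ contain $n_r$ ages and contribute $A_r$ to $A$. Because $T>kh$, each $n_r$ is at least $h$. The sizes differ by at most $h$, so $n_r\ge T/(2k)$. Define
$$a_r=\log(kA_r),\qquad V^2=\frac1k\sum_ra_r^2.$$

*Step 1: the second moment of $V$.* We have $a_r^+\le|F|+\log^+(kA_r/A)$. Moreover $(\log^+x)^2\le x$, and the numbers $kA_r/A$ average to one. In the other direction, Jensen's inequality gives $a_r\ge-\log2+\bar Y_r$, where $\bar Y_r$ is average log income in group $r$. Also $k^{-1}\sum_r\bar Y_r^2\le2T^{-1}\sum_tY_t^2$. Therefore
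$$V^2\le C\Big(1+F^2+\frac1T\sum_tY_t^2\Big),$$
and $\mathbb EV^2\le C$ under both laws.

*Step 2: the remainder.* Substitute $s=ke^u$ and put $f_r=e^{-sA_r}=\exp(-e^{u+a_r})$. For $r\ne q$, the polynomial
$$f_r(f_q-1)\prod_{p\ne r,q}\big(f_p-\tfrac12\big)$$
differs from $e^{-sA}=\prod_pf_p$ only by monomials that omit a group. Let $\operatorname{Av}$ denote the average over ordered pairs $r\ne q$. Then
$$|\delta(ke^u)|\le2^{2-k}(E+E')\operatorname{Av}J_{rq}(u),\qquad J_{rq}=f_r(1-f_q)\prod_{p\ne r,q}|2f_p-1|.\tag{B1}$$

*Step 3: integrating the remainder.* Let $z=|a_r|+|a_q|$, so that $\operatorname{Av}z^2\le4V^2$. The inequalities $e^{-x}\le1/x$ and $1-e^{-x}\le x$ give $J_{rq}\le\min(1,e^{z-|u|})$. Hence
$$\int J_{rq}\,du\le2(1+z),\qquad\int|u|J_{rq}\,du\le2(1+z)^2.\tag{B2}$$
Since $|\log s|\le|u|+\log k$, we also need
$$\log k\int\operatorname{Av}J_{rq}\,du\le C(1+V^2).\tag{B3}$$
By (B2), pairs with $z>\frac14\log k$ contribute at most $8\operatorname{Av}z(1+z)\le C(1+V^2)$ to the left side.

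For the other pairs, $A_q\le k^{1/4}A_r$. Concavity of $1-e^{-x}$ then gives $1-f_q\le k^{1/4}(1-f_r)$. Put $m_p=\min(f_p,1-f_p)$ and $m=\sum_pm_p$. We have $|2f_p-1|=1-2m_p\le e^{-2m_p}$ and $m_r+m_q\le1$, so
$$J_{rq}\le e^2k^{1/4}m_re^{-2m}.$$
These pairs therefore contribute at most $e^2k^{-3/4}me^{-2m}\le e^2k^{-3/4}\min(m,1)$ to $\operatorname{Av}J_{rq}$. Since $m_p\le e^{-|u+a_p|}$ and $|a_p|\le\sqrt k\,V$,
$$\int\min(m,1)\,du\le2\big(1+\log k+\sqrt k\,V\big).$$
Multiplying by $e^2k^{-3/4}\log k$ gives at most $C(1+V)$. This proves (B3).

*Step 4: conclusion.* Combining (B1)–(B3),
$$S_0\le C2^{-k}(E+E')(1+V),\qquad S_1\le C2^{-k}(E+E')(1+V^2).\tag{B4}$$
Step 1 and Lemma 2 now give $w(\beta)\le C2^{-k}\le 2C\,2^{-L/h}$.

**Lower bound.** Use Lemma 3 with $\theta=1$, $M=K^2$ and, for now, any $1\le k\le L$. Let $X$ be Bernoulli with mean $\varepsilon=\min\{1/2,\,B/(36\log^2K)\}$. At every age, give the father log income
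$$Y_{ft}=\sqrt v\,\frac{X-\varepsilon}{\sqrt{\varepsilon(1-\varepsilon)}}.$$
If $X=0$, the child's log incomes are zero. If $X=1$, they follow $Q^+$ under one law and $Q^-$ under the other.

The two laws are $L$-equivalent and satisfy CI and SM. Their elasticities are $\sqrt{\varepsilon(1-\varepsilon)/v}\;E^\pm F$. Since
$$\sqrt{\varepsilon(1-\varepsilon)}\,\log K\ge\min\big\{\tfrac12\log2,\sqrt{B/72}\big\},$$
the elasticities differ by at least $C^{-1}2^{-k}$.

Taking $k=\lceil L/h\rceil$ gives FM and proves Theorem 2. Taking $k=2$ gives three pairwise independent bits and proves Proposition 1. ∎

### B.3 Proof of Corollary 1

Kotlarski's (1967) lemma states the following. If $U_0,U_1,U_2$ are independent with nonvanishing characteristic functions, then the law of $(U_0+U_1,U_0+U_2)$ determines their laws up to location.

Apply it, given $X$, to $(Y_{g1},Y_{g,h+2})$. The mean-zero condition fixes the location, so the conditional law of $\alpha_g$ is identified. Dividing characteristic functions then identifies every window law of $Y_g^0$. The two laws of $(X,Y_c^0,Y_f^0)$ are therefore $L$-equivalent. Also, $\mathbb E[\alpha_c\alpha_f]=\mathbb E[\operatorname{Cov}(Y_{c1},Y_{f1}\mid X)]$ is identified.

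Since $F_g=\alpha_g+F_g^0$,
$$\beta=\frac{\mathbb E[\alpha_c\alpha_f]+\operatorname{Cov}(F_c^0,F_f^0)}{\mathbb E[\alpha_f^2]+\operatorname{Var}(F_f^0)}.$$
By (B4) and Lemma 2, the numerator and denominator each differ by at most $C2^{-L/h}$ between the two laws. When $L<2h$ this is immediate from SM. The numerator is bounded and the denominator is at least $v$. ∎

### B.4 Proof of Theorem 3

**Upper bound.** Assign each age its position in $\{1,\dots,L\}$ modulo $L$, and let $N=\lceil T/L\rceil$. For an interval $I$ of positions, let $f_I$ be the product of $\exp(-se^{Y_t}/T)$ over the ages with position in $I$. Say that a function *omits* $I$ if it does not depend on those ages. By Lemma 1, such a function $\phi$ satisfies
$$|(E-E')\phi|\le4Nb(|I|)\sup|\phi|.\tag{B5}$$

For a partition $\Pi$ of the positions into intervals, put $R(\Pi)=\prod_{I\in\Pi}(f_I-\frac12)$. Let $d_k=\lfloor L/k\rfloor$, and let $\Pi_k$ have cuts after positions $d_k,2d_k,\dots,(k-1)d_k$. Then
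$$R(\Pi_1)=e^{-sA}-\tfrac12,\qquad |R(\Pi_L)|\le2^{-L}.$$
For $2\le k\le L$, we pass from $\Pi_{k-1}$ to $\Pi_k$ by $k-2$ moves and one split.

*Moves.* For $j=1,\dots,k-2$ in turn, move the $j$th cut from $jd_{k-1}$ to $jd_k$. This replaces adjacent cells $I\cup J$ and $I'$ by $I$ and $J\cup I'$. Here $|I|=d_k$, $|I'|\ge d_k$, and $J$ may be empty. We have
$$\big(f_If_J-\tfrac12\big)\big(f_{I'}-\tfrac12\big)-\big(f_I-\tfrac12\big)\big(f_Jf_{I'}-\tfrac12\big)=\tfrac12(1-f_J)f_I-\tfrac12(1-f_J)f_{I'}.$$

*Split.* Divide the last cell into $I$ and $I'$, with $|I|=d_k$ and $|I'|\ge d_k$. Here
$$\big(f_If_{I'}-\tfrac12\big)-\big(f_I-\tfrac12\big)\big(f_{I'}-\tfrac12\big)=\big(\tfrac12f_I-\tfrac14\big)+\big(\tfrac12f_{I'}-\tfrac12\big).$$

In both identities, the first term on the right omits $I'$ and the second omits $I$. Each term is bounded by $1/2$. Multiplication by the factors from the other cells preserves the omissions, and there are at least $k-3$ such factors, each bounded by $1/2$.

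Thus $R(\Pi_{k-1})-R(\Pi_k)$ is a sum of $2(k-1)$ functions. Each is bounded by $2^{2-k}$ and omits an interval of length at least $d_k$. Telescoping and applying (B5),
$$|\delta(s)|\le2^{1-L}+32N\sum_{k=2}^Lk\,2^{-k}b(d_k).$$
Because $d_k\ge\lceil L/k\rceil-1$, we have $2^{-k}b(d_k)\le\min(\Omega,2^{-k})$. Also $2^{-L}\le\Omega$. Splitting the sum at $k=\ell$ yields
$$\sup_s|\delta(s)|\le CN\Omega\,\ell^2.\tag{B6}$$

To control the tails, let $Z=(E+E')(A+1/A)\ge4$. Jensen's inequality gives $A+1/A\le2T^{-1}\sum_t\cosh Y_t$, so $\mathbb EZ\le4B$. Since $F^2\le A+1/A$, it also gives $\mathbb EF^2\le2B$. From $1-e^{-x}\le x$ and $e^{-x}\le1/x$,
$$|\delta(s)|\le Z\min(s,1/s).$$
Use (B6) for $|\log s|\le\log(Z/\Omega)$ and this tail bound elsewhere. The result is
$$S_0\le S_1\le CN\Omega\,\ell^2(\ell+\log Z)^2.$$
Since $\mathbb E\log^4Z\le C\,\mathbb EZ$ and $N\le2T/L$, Lemma 2 gives the upper bound.

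**Lower bound.** Let $k$ attain the maximum defining $\Omega$. Then $k\le\ell$, so $K=k+1\le2\ell$. Use Lemma 3 with $\theta=b(\lceil L/k\rceil-1)$ and $M=K^2$. Both laws $Q^\pm$ satisfy MX because $b$ is nonincreasing.

Let $X=(X_1,X_2)$, where $X_1$ is a fair sign and $X_2$ is an independent Bernoulli variable with mean $\varepsilon=\min(1,B-1)/K^3$. Set $Y_{ft}=\sqrt v\,X_1$. The child follows $Q^\pm$ if $X_1=X_2=1$ and has zero log income otherwise. The two laws are $L$-equivalent and satisfy CI and LM. Their elasticities differ by
$$\frac{\varepsilon}{2\sqrt v}(E^--E^+)F\ge C^{-1}\Omega\,\ell^{-3}.$$

Finally, for $b(d)=e^{-\lambda d}$,
$$-\log\Omega=\min_{1\le k\le L}\{k\log2+\lambda L/k\}+O(1)=2\sqrt{\lambda L\log2}+O(1).$$
Since $1\le\ell\le L<T$, the remaining factors contribute $O(\log T)$. ∎

### B.5 Proof of Theorem 4

**Upper bound.** We may assume $k=\lfloor L/h\rfloor\ge2$. Let $D$ be the difference between the two conditional distribution functions of $F$. Let $\varphi$ be the Gumbel density, whose Fourier transform is $\Gamma(1-i\zeta)$. By the proof of Lemma 2, $\|D*\varphi\|_1=S_0$.

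Fix a Schwartz probability density $\kappa$ whose Fourier transform is supported in $[-1,1]$, and put $\kappa_\omega(x)=\omega\kappa(\omega x)$. Translating a distribution function by $x$ changes it by $|x|$ in $L^1$. Hence
$$\|D-D*\kappa_\omega\|_1\le C/\omega.$$

Define $\psi$ by $\hat\psi(\zeta)=\hat\kappa(\zeta/\omega)/\Gamma(1-i\zeta)$, so that $\kappa_\omega=\varphi*\psi$. By Stirling's formula, $1/\Gamma(1-i\zeta)$ and its derivative are $O(e^{1.6|\zeta|})$. Cauchy–Schwarz and Plancherel give, for $\omega\ge1/2$,
$$\|\psi\|_1\le C\big(\|\hat\psi\|_2+\|\hat\psi'\|_2\big)\le Ce^{2\omega}.$$
Thus $\|D\|_1\le C/\omega+Ce^{2\omega}S_0$. Take $\omega=k/4$. By (B4), and because $e^{1/2}<2$,
$$\mathbb E\|D\|_1\le C/k+Ce^{k/2}2^{-k}\le C/k.$$

Now let $r_g=EH_g(F_g)$ and $r_g'=E'H_g'(F_g)$ be the conditional mean ranks. The function $H_g$ is $B$-Lipschitz, and $F_g$ has density at most $B$ under $P'$. Therefore
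$$\mathbb E|r_g-r_g'|\le B\,\mathbb E\|D_g\|_1+B\,\|H_g-H_g'\|_1\le2B\,\mathbb E\|D_g\|_1.$$
Under CI, $\rho=12\,\mathbb E[r_cr_f]-3$. Since ranks lie in $[0,1]$, we obtain $w(\rho)\le C/k\le 2Ch/L$.

**Lower bound.** Take the special ages of Section A.3 with $K=\lceil L/h\rceil+1$. Let $X=(X_0,X_1)$ have independent components. The variable $X_0$ has a fixed smooth density $q_0\le2$ supported in $[1,2]$, and $X_1$ is uniform on $[-1,1]$.

The child's log income is $X_1$ at every age. The father's income in levels is $X_0+(T/K)U_r$ at age $t_r$, where $U_r\in[0,1]$, and is $X_0$ at other ages. Thus
$$A_f=X_0+\frac1K\sum_rU_r\in[1,3].$$

Under $P$, the $U_r$ are independent uniform variables, independent of $X$. Hence $\rho(P)=0$.

Let $\omega=2\pi mK$, with a positive integer $m$ chosen below. Under $P'$, the conditional density of $(U_r)_r$ on the unit cube is $1+\sin(\omega A_f)$ if $X_1>0$ and $1+\cos(\omega A_f)$ otherwise. Integrating out any one $U_r$ removes the trigonometric term. Exactly as in Lemma 3, the two laws are $L$-equivalent and satisfy FM. They satisfy CI because the child's history is a function of $X$.

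Every realization has $|F_g|\le\log3$, and
$$\frac1T\sum_tY_{ft}^2\le\log^22+\frac KT\log^2(3T/K)<3.$$
The density of $A_f$ is at most $4$, so that of $F_f$ is at most $12$. The density of $F_c$ is $1/2$. Both laws therefore belong to the class.

Let $q$ and $H$ be the density and distribution function of $A_f$ under $P$. Since $q$ is a mixture of translates of $q_0$, its derivatives are bounded independently of $K$. Let $A_+$ and $A_-$ be independent, with densities $q(a)(1+\sin\omega a)$ and $q(a)(1+\cos\omega a)$. These are the laws of $A_f$ under $P'$ given the sign of $X_1$. The child's corresponding mean ranks are $3/4$ and $1/4$, so
$$\rho(P')=\tfrac32\big\{\Pr(A_-<A_+)-\tfrac12\big\}.$$
Two integrations by parts give, uniformly in $a$ and $K$,
$$\Pr(A_-\le a)=H(a)+\omega^{-1}q(a)\sin\omega a+O(\omega^{-2}).$$
Multiply by $q(a)(1+\sin\omega a)$ and integrate. We have $\int qH=1/2$ and $\int qH\sin\omega a\,da=O(\omega^{-2})$. The integrals of $q^2\sin\omega a$ and $q^2\cos2\omega a$ are $O(\omega^{-1})$. Consequently,
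$$\Pr(A_-<A_+)=\frac12+\frac1{2\omega}\int q^2+O(\omega^{-2}).$$
As $q$ is supported in $[1,3]$, we have $\int q^2\ge1/2$. For a sufficiently large absolute constant $m$, it follows that $\rho(P')\ge3/(16\omega)$. Since $K\le3L/h$, this is at least $C^{-1}h/L$. ∎

### B.6 Proof of Proposition 2

For a smooth function $\phi$ on $(0,\infty)$, consider the mixed difference
$$\sum_{S\subseteq\{1,\dots,K\}}(-1)^{K-|S|}\,\phi\Big(\sum_{r\in S}A_r+\sum_{r\notin S}\bar A_r\Big)=\int_{\bar A_1}^{A_1}\!\!\cdots\!\int_{\bar A_K}^{A_K}\phi^{(K)}\Big(\sum_rx_r\Big)\,dx.$$
The term with $S=\{1,\dots,K\}$ is $\phi(A)$. Every other term omits a group, so its conditional law is identified, as in B.1. For the two functions below, all terms are conditionally integrable by SM. It remains to bound the right side.

For $\phi(x)=\log x$, we have $|\phi^{(K)}(x)|=(K-1)!/x^K$. The inequality $(\sum_rx_r)^K\ge K^K\prod_rx_r$ bounds the integral in absolute value by
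$$\frac{(K-1)!}{K^K}\prod_r|z_r|.$$

For $\phi(x)=(\log x-\bar F)^2$,
$$|\phi^{(K)}(x)|=\frac{2(K-1)!}{x^K}\Big|\log x-\bar F-\sum_{j=1}^{K-1}\frac1j\Big|.$$
On the region of integration, $|\log\sum_rx_r-\bar F|\le\max_r|z_r|$. The same inequality gives the second bound. ∎

The figures in Section 4 use $K=3$ and $\sigma=0.3$, together with $E\prod_r|z_r|\le2\sqrt{2/\pi}\,\sigma^3$ and $\max_r|z_r|\prod_r|z_r|\le\frac12\sum_rz_r^4$.
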